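\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Nor}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Mix}{\textup{\textsc{Mix}}}

\title{Exact Trajectory Generation from Noisy Data at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning (RL) asks for new trajectories after every policy update, and collecting them on a physical system is costly. Cui, Huang, Yang and Zhang showed that, for a noise-free linear system under linear feedback, these trajectories can be generated exactly from historical data. With noise, existing data-driven representations are approximate or need side information about the disturbances.

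We show that exact generation remains possible under unmeasured Gaussian noise of unknown covariance, and we determine how much data it takes. From a single historical trajectory, our algorithm reproduces the joint distribution of an entire training run, for arbitrary nonlinear and adaptively updated policies. To generate $N$ transitions it reads $(1+o(1))\max\{N,\lambda_{\max}(\Gamma^{-1}G_N)\}$ historical ones, where $G_N$ is the Gram matrix of the generated state-action pairs and $\Gamma$ is the covariance of the historical pairs. If the noise is nonzero, every exact method needs this many, almost surely. We also obtain an exact generator and matching bounds for output feedback, using episodes of a system of unknown order.
\end{abstract}

\section{Introduction}

Sampling-based RL improves a controller by running it, with exploratory perturbations, on the system to be controlled. When such experiments are expensive or unsafe, one would like to replace them by data that have already been logged. \citet{cui} did this for deterministic linear systems. Building on the fundamental lemma \citep{willems}, they proved that a suitable combination of the columns of a Hankel matrix is the very trajectory that a new linear policy would produce. Their argument needs the data to satisfy the dynamics without error. With noise, a combination of columns is in general driven by disturbances of the wrong distribution.

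Two lines of work address stochastic systems. The first extends the fundamental lemma. The stochastic lemma of \citet{pan} uses recorded disturbances, and the variant of \citet{ou} relies on knowing their distribution. \citet{sasfi} estimate a Gaussian trajectory model by a sample covariance, and \citet{kiani} recover the invariants of the system from large noisy data sets, so both incur an estimation error on finite data. The second line replays logged transitions to a learner by rejection sampling \citep{mandel,tang}. It is unbiased, but needs either discrete (possibly latent) states or a bounded likelihood ratio between the new policy and the logging policy. Neither is available for Gaussian linear policies with different gains.

The difficulty is that each disturbance in a historical trajectory enters the later states. Coefficients computed from those states are therefore correlated with the noise that they combine. This leads to our question: \textit{Can noisy historical data produce trajectories with exactly the distribution induced by a new policy, and how much data does this take?}

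We answer both parts for Gaussian noise. The closest earlier result concerns regression with fixed designs. \citet{hansen} proved that, with unknown variance, a design with Gram matrix $V$ and $M$ observations can simulate one with Gram matrix $V'$ and $M'$ observations if and only if $V\succeq V'$ and $M\ge M'+\operatorname{rank}(V-V')$. In our problem both designs are created by feedback. Our main step converts one closed-loop trajectory into data whose design is independent of the noise, without error and with a vanishing fraction of waste. As in a Bernoulli factory \citep{keane}, the amount of data read is random. For independent repetitions of a fixed experiment, the cost of exact reproduction was recently bounded in terms of Kullback--Leibler divergences by \citet{li}. Our contributions are the following.
\begin{enumerate}
\item Theorem~\ref{thm:state} extends the main theorem of \citet{cui} from zero noise to every noise covariance, and from linear feedback to every learner. It uses one trajectory logged under an unknown stabilizing linear policy with Gaussian perturbations. To our knowledge, no exact generator was known in this setting at any cost. The theorem also shows that the data consumption of ours is optimal, including the leading constant.
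\item Theorem~\ref{thm:output} treats output feedback with process and measurement noise, using episodes logged under an unknown and possibly nonlinear policy. It gives the consumption by an exact formula, which is asymptotically optimal when the order of the system is unknown.
\end{enumerate}

\section{Preliminaries and problem formulation}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $|x|_P^2=x^\top Px$, and $Z^\dagger$ for the pseudoinverse. The vector $(a;b)$ stacks $a$ on $b$. The Gram matrix of $z_1,\dots,z_M$ is $\sum_i z_iz_i^\top$. The Gaussian law $\Nor(\mu,\Sigma)$ may be degenerate. A subscript $d$ marks historical data and a tilde marks generated data. The letter $c$ denotes positive constants that depend only on the system and the logging policy and may change from line to line.

\subsection{Problem formulation}
The system is
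\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)+e(t),\qquad y(t)=Cx(t)+v(t),
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $y\in\R^q$, and the noises $e(t)\sim\Nor(0,\Sigma)$ and $v(t)\sim\Nor(0,\Sigma_v)$ are all independent. The matrices and covariances are unknown, and the noises are not measured.

A \emph{learner} is any measurable rule that makes its choices from a private random seed and from everything it has been shown. It interacts with the system in one of two ways.
\begin{itemize}
\item \emph{State feedback} ($y=x$). The learner submits a query $z=(x;u)$ and receives the next state, whose law is $\Nor(\Theta z,\Sigma)$ with $\Theta=[A\ B]$. It obtains a trajectory by feeding each answer into the next query, and may start a new one from any state. An \emph{item} is one transition.
\item \emph{Output feedback.} The learner chooses the inputs in episodes of length $T\ge2$. Each episode starts from an independent hidden state $x(0)\sim\Nor(0,\Sigma_x)$, with $\Sigma_x$ unknown. An \emph{item} is one episode.
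\end{itemize}
Policy gradient with $u=\theta y+w$, any distribution of the perturbation $w$ and any update rule for $\theta$, is one such learner.

\paragraph{Exact generation.}
The \emph{record} is a sequence of items collected under a logging policy, independently of the learner's seed. A \emph{generator} answers the learner in place of the system. It reads the record in order and may use random numbers, but it cannot influence the record. The learner sees only the answers. Let $L_N$ be the number of historical items read when $N$ items have been generated. The generator is \emph{exact} on a class of systems and logging policies if, for every member of the class and every learner, each $L_N$ is almost surely finite and the seed and generated items have the same joint law as in real interaction.

If the record ends after $L$ items, the generator runs unchanged until it finds the data exhausted. Its first $N$ items are then within total variation distance $\PP(L_N>L)$ of real ones.

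\subsection{Information in generated trajectories}
Both lower bounds rest on a pathwise form of the usual change-of-measure argument. Take two systems whose conditional laws for each observation are mutually absolutely continuous. For an item $\tau$, let $\ell(\tau)$ be the sum of the conditional log-likelihood ratios of its observations, the first system against the second. Policies do not enter $\ell$.

\begin{lemma}\label{lem:lr}
Suppose that a generator is exact for both systems under the same logging policy. Under the first system, almost surely, for all large $N$,
\[
\sum_{k\le N}\ell(\tilde\tau_k)\le\sum_{i\le L_N}\ell(\tau_{d,i})+2\log N .
\]
\end{lemma}
\begin{proof}
Call the two sums $\tilde S$ and $S$. Consider the filtration of the record, enlarged by the seed and the generator's random numbers. Then $L_N$ is a stopping time, finite under both systems, and $\tilde S$ is determined at time $L_N$. Hence $\E e^{\tilde S-S}=\E' e^{\tilde S}$, where $\E'$ refers to the second system. Exactness for that system gives $\E'e^{\tilde S}=1$. So $\PP(\tilde S-S>2\log N)\le N^{-2}$, and the Borel--Cantelli lemma applies.
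\end{proof}

\section{Exact Generation for State-Feedback Control}\label{sec:state}

We first generate transitions from data whose regressors are independent of the noise. We then produce such data from a single trajectory.

\subsection{Combinations of noisy transitions}
A \emph{supply} is an infinite sequence of pairs $(z_i,\Theta z_i+e_i)$, with regressors $z_i\in\R^p$, such that the $e_i$ are i.i.d.\ $\Nor(0,\Sigma)$ and independent of the whole sequence $(z_i)$, and $\lambda_{\min}(\sum_{i\le M}z_iz_i^\top)\to\infty$ almost surely.

Arrange some of these pairs as the columns of matrices $(Z,Y)$. If $g$ is a function of $Z$ with $Zg=z$, then $Yg\sim\Nor(\Theta z,|g|^2\Sigma)$ given $Z$. So we need a solution of unit norm, where \citet{cui} take the one of minimum norm. The procedure \Mix\ keeps a working pair $(Z,Y)$, initially empty, and answers a query $z$ as follows.
\begin{enumerate}
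\item Append unread pairs of the supply until $Z$ has more than $p$ columns and $ZZ^\top\succeq zz^\top$.
\item Choose a unit vector $g_0$ with $Zg_0=0$, and return $Yg$, where
\begin{equation}\label{eq:g}
g=Z^\dagger z+\sqrt{1-|Z^\dagger z|^2}\;g_0 .
\end{equation}
\item Complete $g$ to an orthogonal matrix $[g\ \ G]$ and replace $(Z,Y)$ by $(ZG,YG)$.
\end{enumerate}
The choices of $g_0$ and $G$ are fixed measurable functions of $(Z,z)$. The inequality in step 1 means that $z$ is in the range of $Z$ and $|Z^\dagger z|\le1$, so $Zg=z$ and $|g|=1$. The next lemma is a sequential version of the sufficiency part of \citet{hansen}.

\begin{lemma}\label{lem:mix}
Let $\mathcal G$ be a $\sigma$-field that contains the regressors of a supply and is independent of its noises. Suppose that each query $\tilde z_k$ is determined by $\mathcal G$ and the earlier answers. Then the answers of \Mix\ are $\Theta\tilde z_k+\tilde e_k$, where the $\tilde e_k$ are i.i.d.\ $\Nor(0,\Sigma)$ and independent of $\mathcal G$. The number of pairs read after $N$ queries is
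\begin{equation}\label{eq:count}
\min\Big\{M\ge N+p:\ \sum_{i\le M}z_iz_i^\top\succeq\sum_{k\le N}\tilde z_k\tilde z_k^\top\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
We show by induction that, given $\mathcal G$ and the answers so far, the columns of $Y-\Theta Z$ and the unread noises are i.i.d.\ $\Nor(0,\Sigma)$. Under this conditioning the next query, the number of appended columns, $Z$ and $[g\ G]$ are deterministic. Multiplying $E=Y-\Theta Z$ on the right by an orthogonal matrix preserves its law. Thus $\tilde e_k=Eg$, the columns of $EG$ and the unread noises are conditionally i.i.d.\ $\Nor(0,\Sigma)$. This gives the induction step and the first claim. Step 3 removes one column and lowers $ZZ^\top$ by $\tilde z_k\tilde z_k^\top$, which gives \eqref{eq:count}.
\end{proof}

\subsection{Generation from a single trajectory}
For the rest of this section $p=n+m$.

\begin{assumption}\label{as:state}
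The record is one trajectory from a fixed initial state under $u_d(t)=Kx_d(t)+w(t)$, with $w(t)$ i.i.d.\ $\Nor(0,W)$ and independent of the process noise. The matrix $F=A+BK$ has spectral radius below one, and the stationary covariance $\Gamma$ of $(x_d;u_d)$ is positive definite.
\end{assumption}

The generator does not know $K$, $W$ or $\Gamma$. The condition $\Gamma\succ0$ expresses persistent excitation, and it implies $W\succ0$. The record itself is not a supply, because its regressors depend on past noise. Two tools remove this dependence.

\paragraph{Restarts.}
The first tool finds times at which the record forgets its past. Such times exist by the splitting method of \citet{nummelin}, but that method uses the transition density, and estimating the density gives only approximate regeneration \citep{bertail}. The following test involves no parameter of the system. It conditions on alternate observations, as in \citet{dufour}, and uses the kind of Wishart calculation that underlies unbiased estimation of Gaussian densities \citep{ghurye}.

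Put $\bar n=3n+1$. The \emph{window} starting at time $t$ consists of the states $s_i=x_d(t+ni)$ for $0\le i\le2\bar n$. Let
\[
X=\begin{bmatrix}s_1&s_3&\cdots&s_{2\bar n-1}\end{bmatrix},\qquad
D=\begin{bmatrix}s_0&s_2&\cdots&s_{2\bar n-2}\\ s_2&s_4&\cdots&s_{2\bar n}\end{bmatrix},\qquad U=DD^\top,
\]
and let $U_0$ be the Gram matrix of the columns of $D$ other than the first and the last. If
\begin{equation}\label{eq:test}
\max_{0\le i\le\bar n}|s_{2i}|\le1,\qquad U_0\succ0,\qquad XX^\top\succ XD^\top U_0^{-1}DX^\top,
\end{equation}
the window \emph{passes} with probability $\det(U/(2\bar n))^{n/2}$, which is at most one since $\tr U\le2\bar n$. Otherwise it fails. To \emph{restart} is to read consecutive windows, each beginning where the last one ended, until one passes.

\begin{lemma}\label{lem:restart}
Under Assumption~\ref{as:state} there is a law $\nu$ on the unit ball of $\R^n$, having a density, with the following property. Begin a restart at any finite stopping time $\sigma$, and condition on the past at $\sigma$. Then the final state has law $\nu$, and the expected number of transitions read is at most $c(1+|x_d(\sigma)|^2)$.
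\end{lemma}

The proof is in Appendix~\ref{app:restart}. After one initial restart, we take a \emph{run of length $r$} by reading $r$ transitions and then restarting. Transitions read during restarts are used for nothing else. Given all earlier runs, each run is a trajectory of the logging policy started from $\nu$.

\paragraph{Rotations.}
The first transitions of successive runs already form a supply, but using only these would waste most of the record. The second tool makes long runs usable. Stopping at a prescribed amount of information is a classical device of sequential estimation \citep{lai,konev}, and random rotations are familiar from exact tests \citep{langsrud}. Here we prescribe the whole Gram matrix together with the number of observations.

\begin{lemma}\label{lem:rot}
Let $(z_i,y_i)_{i\le M}$ be the columns of $(Z,Y)$. Suppose that $y_i\sim\Nor(\Theta z_i,\Sigma)$ given $z_i$ and the earlier pairs, and that $ZZ^\top=V$ almost surely, with $M$ and $V$ deterministic. Let $O$ be an independent, uniformly distributed orthogonal matrix of size $M$. Then the columns of $YO-\Theta ZO$ are i.i.d.\ $\Nor(0,\Sigma)$ and independent of $ZO$.
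\end{lemma}

The proof is in Appendix~\ref{app:rot}. For $j=1,2,\dots$ we build \emph{block $j$} in four steps.
\begin{enumerate}
\item[B1.] Take a pilot run of length $j^2$. Let $V_j$ be $j$ times the Gram matrix of its regressors.
\item[B2.] Take a main run of length $j^3$. Let $S_r$ be the Gram matrix of its first $r$ regressors. Keep the first $r_j$ transitions, where $r_j$ is the largest $r\in\{0,\dots,j^3\}$ with $S_r\preceq V_j$.
\item[B3.] Start a new copy of \Mix, supplied by new runs of length one. Query it at the $p$ columns of $(V_j-S_{r_j})^{1/2}$ and then $j^3-r_j$ times at zero. Append these queries and their answers to the kept transitions.
\item[B4.] The resulting pair $(Z,Y)$ has $j^3+p$ columns and $ZZ^\top=V_j$. Multiply $Z$ and $Y$ on the right by one new uniformly distributed orthogonal matrix.
\end{enumerate}
Algorithm 1, stated in Section~\ref{sec:alg}, applies \Mix\ to these blocks after checking whether noise is present. To describe its cost, let
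\begin{equation}\label{eq:Lambda}
G_N=\sum_{k\le N}\tilde z_k\tilde z_k^\top,\qquad \Lambda_N=\max\{N,\ \lambda_{\max}(\Gamma^{-1}G_N)\},
\end{equation}
so that $\Lambda_N$ is the least $\Lambda\ge N$ with $G_N\preceq\Lambda\Gamma$.

\begin{theorem}\label{thm:state}
Consider the class of systems and logging policies that satisfy Assumption~\ref{as:state}.
\begin{enumerate}
\item[(a)] Algorithm 1 is exact on this class.
\item[(b)] There is an almost surely finite random variable $\xi$, which does not depend on the learner, such that Algorithm 1 satisfies
\[
L_N\le\Lambda_N+\xi\,\Lambda_N^{3/4}\log^2(1+\Lambda_N)\qquad\text{for all }N\ge1.
\]
If $\Sigma=0$, then moreover $\sup_NL_N<\infty$ almost surely.
\item[(c)] If $\Sigma\ne0$, every generator that is exact on this class satisfies $\liminf_{N\to\infty}L_N/\Lambda_N\ge1$ almost surely, for every learner.
\end{enumerate}
\end{theorem}

Nothing is assumed of the learner. Its policies may be deterministic or destabilizing, and its queries need not have finite moments. For $\Sigma=0$ we recover the conclusion of \citet{cui} that a finite record serves any amount of training. Part (c) shows that this conclusion fails for every nonzero $\Sigma$, however small. What survives is that the system never has to be operated under the new policies.

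In the proof we check that the blocks form a supply, show that block $j$ wastes $O(j^2)$ transitions on average, and then apply Lemma~\ref{lem:lr} to perturbations of $\Sigma$ and of $\Theta$.

\begin{proof}
The empirical second moment of the historical regressors converges to $\Gamma\succ0$ almost surely, so step 1 of Algorithm 1 terminates. If $\Sigma=0$, then $\hat\Theta=\Theta$, the check succeeds, and (a) and (b) follow. If $\Sigma\ne0$, the noise has no atom, so the check fails almost surely. Assume $\Sigma\neq0$ from now on.

\emph{(a)} Runs of length one are i.i.d. Their regressor $(x;Kx+w)$, with $x\sim\nu$, has a density and is independent of their noise. So they form a supply, and B3 terminates.

Condition on the pilot run of block $j$, which fixes $V_j$, and consider the $i$th pair before the rotation. The event $\{r_j\ge i\}$ is decided by the first $i$ regressors of the main run. On this event the noise of the pair is the $i$th noise of that run, which is independent of these regressors and of the earlier pairs. On $\{r_j<i\}$ the pair comes from B3. By Lemma~\ref{lem:mix}, its noise is then $\Nor(0,\Sigma)$ given the entire main run and the earlier answers. Hence Lemma~\ref{lem:rot} applies, and the noises of the rotated block are i.i.d.\ $\Nor(0,\Sigma)$ and independent of its regressors.

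Different blocks are independent by Lemma~\ref{lem:restart}. By \eqref{eq:sums} below, $\lambda_{\min}(\sum_{j\le J}V_j)\to\infty$. So the concatenated blocks form a supply. It is independent of the learner's seed, and Lemma~\ref{lem:mix} proves (a).

\emph{(b)} Given its initial state, which lies in the unit ball, a run has jointly Gaussian regressors $z_i$. By stability there is $\rho<1$ such that $\E z_i$ and $\operatorname{Cov}(z_i)-\Gamma$ are $O(\rho^i)$ and $\operatorname{Cov}(z_i,z_k)=O(\rho^{|i-k|})$. By the formula for Gaussian fourth moments, the entries of $z_iz_i^\top$ and $z_kz_k^\top$ have covariances $O(\rho^{|i-k|})$. Summing gives
\begin{equation}\label{eq:var}
\E\|S_r-r\Gamma\|^2\le cr.
\end{equation}
Define
\[
\Delta_j=\|V_j-j^3\Gamma\|+\max_{r\le j^3}\|S_r-r\Gamma\| .
\]
The first term has mean at most $cj^2$, by \eqref{eq:var} for the pilot run. The maximum over the $j$ points $r=j^2,2j^2,\dots,j^3$ has second moment at most $j\cdot cj^3$. Since $S_r$ is monotone in $r$, the maximum over all $r$ is larger by at most $j^2\|\Gamma\|$. Thus $\E\Delta_j\le cj^2$.

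Put $\gamma=\lambda_{\min}(\Gamma)$. From $V_j-S_r\succeq((j^3-r)\gamma-\Delta_j)I$ we obtain
\[
j^3-r_j\le1+\Delta_j/\gamma,\qquad \|V_j-S_{r_j}\|\le\Delta_j+(j^3-r_j)\|\Gamma\|\le c(1+\Delta_j).
\]
Some fixed number of runs of length one has Gram matrix $\succeq I$ with positive probability. So the number of such runs needed to reach a Gram matrix $\succeq aI$ has mean at most $c\lceil a\rceil$. By \eqref{eq:count}, step B3 therefore uses at most $c(1+\E\Delta_j)\le cj^2$ runs in expectation.

By Lemma~\ref{lem:restart} and stability, the restart that ends a run has expected length at most $c$, conditionally on the past at the start of that run. Whether a run is taken is decided before it starts. Hence block $j$ reads $j^3+\omega_j$ transitions, where $\omega_j\ge0$ and $\E\omega_j\le cj^2$.

Let $\phi(j)=j^3\log^2(1+j)$ and $m_J=\sum_{j\le J}j^3$. The variable $\xi_0=\sum_j(\omega_j+\Delta_j/\gamma)/\phi(j)$ has finite mean and does not involve the learner. Since $\phi$ is increasing,
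\begin{equation}\label{eq:sums}
\sum_{j\le J}V_j\succeq\big(m_J-\xi_0\phi(J)\big)\Gamma,\qquad \sum_{j\le J}(j^3+\omega_j)\le m_J+\xi_0\phi(J).
\end{equation}
Let $J$ be the least positive integer with $m_J-\xi_0\phi(J)\ge\Lambda_N$. The first $J$ blocks have at least $N+p$ columns and Gram matrix $\succeq G_N$, so by \eqref{eq:count} they suffice for $N$ queries. Minimality of $J$ gives $m_J\le\Lambda_N+\xi_0\phi(J)+J^3$. Since $m_J\ge J^4/4$, the ratio $J/\Lambda_N^{1/4}$ is bounded in terms of $\xi_0$. If $L_0$ transitions are read before the first block, then
\[
L_N\le L_0+\Lambda_N+2\xi_0\phi(J)+J^3,
\]
which proves (b).

\emph{(c)} First apply Lemma~\ref{lem:lr} with the second system $(\Theta,2\Sigma)$, which belongs to the class. Here $\ell$ is an integrable function of the noise alone, with positive mean. The historical noises are i.i.d., and so are the generated ones, by exactness. The strong law gives $L_N\to\infty$ and
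\begin{equation}\label{eq:NL}
\limsup_N N/L_N\le1 .
\end{equation}

Next fix $a\in\R^p\setminus\{0\}$ and a vector $b$ in the range of $\Sigma$ with $b^\top\Sigma^\dagger b=1$. For small $\epsilon>0$ the system $(\Theta+\epsilon ba^\top,\Sigma)$ belongs to the class, by continuity. For a transition with regressor $z$ and noise $e$,
\[
\ell=\tfrac12\epsilon^2(a^\top z)^2-\epsilon(a^\top z)\eta,\qquad \eta=b^\top\Sigma^\dagger e\sim\Nor(0,1).
\]
Along either the historical or the generated sequence, and for each $\delta>0$, the processes $\exp\big(\pm\delta\sum(a^\top z_k)\eta_k-\frac12\delta^2\sum(a^\top z_k)^2\big)$ are nonnegative martingales and hence almost surely bounded. Therefore $\sum(a^\top z_k)\eta_k=o\big(\sum(a^\top z_k)^2\big)+O(1)$. Lemma~\ref{lem:lr} now reads
\[
(1+o(1))\,a^\top G_Na\le(1+o(1))\,L_N\,a^\top\Gamma a+O(\log N).
\]
With \eqref{eq:NL}, this gives $\limsup a^\top G_Na/L_N\le a^\top\Gamma a$. Almost surely, this holds for all $a$ in a countable dense set. Then $G_N/L_N$ is bounded and each of its limit points is $\preceq\Gamma$. Together with \eqref{eq:NL}, we get $\limsup\Lambda_N/L_N\le1$.
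\end{proof}

\subsection{Algorithm}\label{sec:alg}

\noindent\textbf{Algorithm 1} (exact generation for state feedback).
\begin{enumerate}
\item Read transitions $(Z,Y)$ until $Z$ has rank $p$, and put $\hat\Theta=YZ^\dagger$. Read one more transition $(z,y)$. If $y=\hat\Theta z$, answer every query $\tilde z$ by $\hat\Theta\tilde z$ and read nothing further.
\item Otherwise restart once. Answer the learner by \Mix, supplied with the columns of blocks $1,2,\dots$, and build each block by B1--B4 when its first column is needed.
\end{enumerate}
Step 1 is the known one-step form of deterministic data-driven simulation \citep{markovsky}. Without noise it needs only the rank condition, and not Assumption~\ref{as:state}.

The test \eqref{eq:test} passes very rarely, and we claim no polynomial dependence of $\xi$ on $n$. Algorithm 1 thus settles what is possible and at what rate, but it is not meant for practical use. When the record consists of independent episodes, the next algorithm needs no restarts, and it applies to $y=x$ as well.

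\section{Exact Generation for Output-Feedback Control}\label{sec:output}

A single trajectory contains only one draw of the hidden initial state, whose law is unknown, so the record now consists of episodes. The new difficulty is that every historical episode has to be reused at all $T$ time steps.

\subsection{Histories as extended states}
With measurement noise, a short window of past outputs no longer determines the state. We use the whole history
\[
h_t=(y(0);u(0);\dots;y(t-1);u(t-1)),\qquad h=h_{T-1}\in\R^p,\qquad p=(T-1)(m+q),
\]
with $h_0$ empty. Stack $y(0),\dots,y(T-1)$ as $\mathbf y$ and $u(0),\dots,u(T-2)$ as $\mathbf u$. By \eqref{eq:sys},
\begin{equation}\label{eq:toep}
\mathbf y=\mathcal T\mathbf u+\zeta,\qquad \zeta\sim\Nor(0,R).
\end{equation}
The $(t,s)$ block of $\mathcal T$ is $CA^{t-s-1}B$ for $s<t$ and zero otherwise, and $\zeta$ is a linear function of $x(0)$ and the noises. Let $\varepsilon(t)=\zeta(t)-\E[\zeta(t)\mid\zeta(0),\dots,\zeta(t-1)]$. Since $\zeta(0),\dots,\zeta(t-1)$ are linear functions of $h_t$,
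\begin{equation}\label{eq:reg}
y(t)=\Theta_th_t+\varepsilon(t),\qquad\varepsilon(t)\sim\Nor(0,\Sigma_t),
\end{equation}
where $\Theta_t$ and $\Sigma_t$ do not depend on the policy. Under any causal policy, $\varepsilon(t)$ is independent of the past and of the policy's randomness.

\subsection{Generation from episodes}
\begin{assumption}\label{as:out}
The record consists of i.i.d.\ episodes under a causal logging policy, and $h_d$ is not almost surely confined to a proper subspace of $\R^p$.
\end{assumption}

\noindent\textbf{Algorithm 2} (exact generation for output feedback). For each $t=0,\dots,T-1$ keep a copy of \Mix, supplied with the pairs $(h_t,y(t))$ of the successive historical episodes. At time $t$ of a generated episode, query copy $t$ at the generated history $\tilde h_t$, show the answer $\tilde y(t)$ to the learner, and obtain its input $\tilde u(t)$.

\medskip
After $Q$ generated episodes, let $G_Q$ be the Gram matrix of their histories $\tilde h$. Let $H_L$ be the Gram matrix of the histories $h_d$ of the first $L$ historical episodes.

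\begin{theorem}\label{thm:output}
Let Assumption~\ref{as:out} hold.
\begin{enumerate}
\item[(a)] Algorithm 2 is exact for systems of every order, and
\begin{equation}\label{eq:LQ}
L_Q=\min\{L\ge Q+p:\ H_L\succeq G_Q\}.
\end{equation}
\item[(b)] Suppose that $\Gamma=\E h_dh_d^\top$ is finite, and put $\Lambda_Q=\max\{Q,\lambda_{\max}(\Gamma^{-1}G_Q)\}$. Then $L_Q/\Lambda_Q\to1$ almost surely, for every learner.
\item[(c)] Suppose also that $\Sigma_v\succ0$. Any generator that is exact for the true system, and for all systems of order $qT$ satisfying Assumption~\ref{as:out}, has $\liminf_Q L_Q/\Lambda_Q\ge1$ almost surely, for every learner.
\end{enumerate}
\end{theorem}

The matrix inequality in \eqref{eq:LQ} takes over the role of the rank condition in the noise-free theory, and it can be checked from data. No stability or observability is needed.

Appendix~\ref{app:output} contains the proof, which we outline here. The copies of \Mix\ are dependent, since the regressors of copy $t+1$ contain the noises of copy $t$. We handle this by replacing them with the true system one at a time, starting from the last. For (c), we construct time-invariant alternatives whose likelihood ratio is dominated by one prescribed linear functional of the episode.

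\section{Examples}
We illustrate the theorems by two calculations. We report no numerical experiments.

\paragraph{State feedback in a scalar system.}
Let $x(t+1)=u(t)+e(t)$ with $\Sigma=1$, logged under $u=w\sim\Nor(0,1)$, so that $\Gamma=\operatorname{diag}(2,1)$. Along a long trajectory of the policy $u=x/2+w$,
\[
G_N/N\to\begin{bmatrix}8/3&4/3\\4/3&5/3\end{bmatrix}.
\]
By Theorem~\ref{thm:state}, the optimal cost is $(3+\sqrt{11/3})/2\approx2.46$ historical transitions per generated transition. For the deterministic policy $u=x/2$ the limit is $\frac43(1;\frac12)(1;\frac12)^\top$, and the optimal cost is $1$. In the second case the generated and historical trajectories have mutually singular laws, so rejection sampling would accept nothing.

\paragraph{Output feedback with a finite record.}
For linear policies, \eqref{eq:LQ} gives an explicit record size.

\begin{corollary}
Under Assumption~\ref{as:out}, let the logging policy and a fixed target policy be linear with centered Gaussian perturbations. Let $\Gamma_\pi$ be the covariance of $h$ under the target policy. For $0<\delta<1$ put $\kappa=\max\{1,\lambda_{\max}(\Gamma^{-1}\Gamma_\pi)\}$ and $r=\sqrt p+\sqrt{2\log(2/\delta)}$. With probability at least $1-\delta$, Algorithm 2 completes $Q$ episodes from a record of $L$ episodes, provided that
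\[
L\ge\big(\sqrt{\kappa Q}+(1+\sqrt\kappa)\,r\big)^2 .
\]
\end{corollary}
\begin{proof}
The largest singular value of a $p\times M$ standard Gaussian matrix exceeds $\sqrt M+\sqrt p+s$ with probability at most $e^{-s^2/2}$. For $M\ge p$, the smallest is below $\sqrt M-\sqrt p-s$ with at most the same probability \citep[Theorem II.13]{davidson}. By exactness, the generated histories are i.i.d.\ $\Nor(0,\Gamma_\pi)$. So with probability at least $1-\delta$,
\[
G_Q\preceq\kappa(\sqrt Q+r)^2\,\Gamma\preceq(\sqrt L-r)^2\,\Gamma\preceq H_L .
\]
Since also $L\ge Q+p$, formula \eqref{eq:LQ} gives $L_Q\le L$.
\end{proof}

\section{Conclusions}
For linear systems with Gaussian noise, historical data can replace online interaction without any change in what a learner observes, even when the dynamics and the noise covariance are unknown. To first order, the record must be at least as long as the simulated run and its Gram matrix must dominate that of the run, and these two conditions suffice. We leave open non-Gaussian noise, restarts whose cost is polynomial in the dimension, and the optimal rate for output feedback when the order is known.

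\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:restart}}\label{app:restart}
Within a window, $s_{i+1}$ has law $\Nor(\Phi s_i,\Omega)$ given the past, where
\[
\Phi=F^n,\qquad\Omega=\sum_{k=0}^{n-1}F^k(\Sigma+BWB^\top)(F^k)^\top .
\]
The corresponding infinite sum is the stationary covariance of the state, which is positive definite. By the Cayley--Hamilton theorem $\Omega\succ0$. Let $\nu$ be $\Nor(0,\Omega)$ conditioned on the unit ball. We first show that
\begin{equation}\label{eq:split}
\PP(\text{pass},\ s_{2\bar n}\in ds\mid s_0)=\beta(s_0)\,\nu(ds),\qquad \beta(s_0)=c\,\mathbf 1\{|s_0|\le1\}\exp\big(-\tfrac12|\Phi s_0|^2_{\Omega^{-1}}\big).
\end{equation}

\emph{Density of a window.} Put $S=XX^\top$, $H=XD^\top$, $P=\Omega^{-1}+\Phi^\top\Omega^{-1}\Phi$ and $\Psi=[\Omega^{-1}\Phi\ \ \Phi^\top\Omega^{-1}]$. Expanding $\sum_i|s_{i+1}-\Phi s_i|^2_{\Omega^{-1}}$ shows that the density of $(s_1,\dots,s_{2\bar n})$ given $s_0$ is
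\begin{equation}\label{eq:dens}
c\,\exp\Big(-\tfrac12|\Phi s_0|^2_{\Omega^{-1}}-\tfrac12|s_{2\bar n}|^2_{\Omega^{-1}}-\tfrac12\sum_{i=1}^{\bar n-1}|s_{2i}|_P^2\Big)\,f(S,H),
\end{equation}
where $f(S,H)=\exp\big(-\frac12\tr(PS)+\tr(\Psi H^\top)\big)$.

\emph{Integration over the odd states.} Fix even states in the unit ball with $U_0\succ0$. The $2n$ rows of $O_1=U^{-1/2}D$ are orthonormal. Complete them to an orthonormal basis of $\R^{\bar n}$ by the $n+1$ rows of a matrix $O_2$, and write $X=X_1O_1+X_2O_2$. Then
\[
H=X_1U^{1/2},\qquad S=HU^{-1}H^\top+X_2X_2^\top,\qquad dX=\det(U)^{-n/2}\,dH\,dX_2 .
\]
For $M\ge n$, the map $X_2\mapsto S_2=X_2X_2^\top$ carries Lebesgue measure on $\R^{n\times M}$ to a constant multiple of $\det(S_2)^{(M-n-1)/2}dS_2$ on the positive definite cone \citep[Theorem 2.1.14]{muirhead}. Here $M=n+1$, so the exponent vanishes. The image of $dX$ under $X\mapsto(S,H)$ is therefore
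\[
c\,\det(U)^{-n/2}\,\mathbf 1\{S\succ HU^{-1}H^\top\}\,dS\,dH .
\]
The probability of passing is $\alpha=c\det(U)^{n/2}\,\mathbf 1\{S\succ HU_0^{-1}H^\top\}$. The determinants cancel. Since $U\succeq U_0$, the condition in $\alpha$ implies $S\succ HU^{-1}H^\top$. Hence
\[
\int\alpha f\,dX=c\int_{S\succ HU_0^{-1}H^\top}f(S,H)\,dS\,dH .
\]
The right side is positive and depends on the even states only through $U_0$, which involves neither $s_0$ nor $s_{2\bar n}$.

Now multiply by the first factor of \eqref{eq:dens} and integrate over the $3n$ inner states $s_2,\dots,s_{2\bar n-2}$. This gives \eqref{eq:split}, with a finite constant because the left side is a probability. The constant is positive, because $U_0\succ0$ on a nonempty open set of inner states in the unit ball. For instance, they may begin with $0,b_1,0,b_2,\dots,0,b_n,0$ for a basis $(b_i)$ of short vectors, which uses $2n+1\le3n$ states.

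\emph{Duration.} Let $\chi_r=x_d(\sigma+2n\bar nr)$, so that window $r$ leads from $\chi_{r-1}$ to $\chi_r$. Let $r_*$ be the first window that passes. All probabilities below are conditional on the past at $\sigma$. The chain $(\chi_r)$ is an autoregression with the stable matrix $\bar F=F^{2n\bar n}$ and nondegenerate Gaussian noise. Let $\Pi\succ0$ solve $\Pi-\bar F^\top\Pi\bar F=I$. For a constant $b>0$ and the ball $\mathcal B=\{x:|x|^2\le b+1\}$,
\[
\E\big[|\chi_{r+1}|_\Pi^2\mid\chi_r\big]=|\chi_r|_\Pi^2-|\chi_r|^2+b\le|\chi_r|_\Pi^2-1+(b+1)\mathbf 1\{\chi_r\in\mathcal B\}.
\]
Summing over $r<\min(r_*,M)$ and letting $M\to\infty$ gives
\[
\E r_*\le|\chi_0|_\Pi^2+(b+1)\sum_{r\ge0}\PP(r_*>r,\ \chi_r\in\mathcal B).
\]
From any $\chi_r\in\mathcal B$, the probability that $|\chi_{r+1}|\le1$ and window $r+2$ passes is at least some $\delta>0$, by \eqref{eq:split}. So the $r$th term of the sum is at most $\delta^{-1}\PP(r<r_*\le r+2)$, and the sum is at most $2/\delta$. This proves the bound on the duration.

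Finally, \eqref{eq:split} and the Markov property give $\PP(r_*=r,\ \chi_r\in ds)=\PP(r_*=r)\,\nu(ds)$ for every $r$. Summing over $r$ shows that the final state has law $\nu$.\qed

\subsection{Proof of Lemma~\ref{lem:rot}}\label{app:rot}
The case $\Sigma=0$ is trivial. Otherwise write $\Sigma=\Sigma_*\Sigma_*^\top$ with $\Sigma_*$ of full column rank, and $y_i=\Theta z_i+\Sigma_*\eta_i$. Given $z_i$ and the earlier pairs, $\eta_i$ is standard Gaussian. For any matrix $\Psi$ and any symmetric $P\succ-I$, the conditional mean of $\exp(\eta_i^\top\Psi z_i-\frac12\eta_i^\top P\eta_i)$ is
\[
\mu_i=\det(I+P)^{-1/2}\exp\big(\tfrac12z_i^\top\Psi^\top(I+P)^{-1}\Psi z_i\big).
\]
Hence $\prod_i\mu_i^{-1}\exp(\eta_i^\top\Psi z_i-\frac12\eta_i^\top P\eta_i)$ has mean one. Because $M$ and $V$ are deterministic, so is $\prod_i\mu_i$. With $\Xi=[\eta_1\cdots\eta_M]$, we obtain
\[
\E\exp\big(\tr(\Psi Z\Xi^\top)-\tfrac12\tr(P\,\Xi\Xi^\top)\big)=\det(I+P)^{-M/2}\exp\big(\tfrac12\tr(\Psi^\top(I+P)^{-1}\Psi V)\big).
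\]
This moment generating function is finite near the origin, so it determines the law of $(Z\Xi^\top,\Xi\Xi^\top)$. The same formula holds for a deterministic $Z_0\in\R^{p\times M}$ with $Z_0Z_0^\top=V$ and a standard Gaussian matrix $\Xi_0$ independent of $O$. Thus the columns of the stacked matrices $(Z;\Xi)$ and $(Z_0;\Xi_0)$ have identically distributed Gram matrices.

Two matrices of the same size with the same Gram matrix differ by an orthogonal factor on the right. By the invariance of the law of $O$, the conditional law of $(Z;\Xi)O$ given $(Z;\Xi)$ therefore depends only on the Gram matrix. So $(ZO,\Xi O)$ has the law of $(Z_0O,\Xi_0O)$. In the latter pair, $\Xi_0O$ is standard Gaussian and independent of $O$. Since $YO-\Theta ZO=\Sigma_*\Xi O$, the lemma follows.\qed

\subsection{Proof of Theorem~\ref{thm:output}}\label{app:output}

\emph{(a)} By Assumption~\ref{as:out}, $\E[h_dh_d^\top\mathbf 1\{|h_d|\le r\}]\succ0$ for some $r$, so $\lambda_{\min}(H_L)\to\infty$ almost surely. The Gram matrix of the regressors of copy $t$ is a leading principal submatrix of $H_L$. Together with \eqref{eq:reg} and the independence of the episodes, this shows that each copy receives a supply, with parameters $(\Theta_t,\Sigma_t)$. The condition in \eqref{eq:count} for copy $T-1$ implies the conditions for the other copies, which gives \eqref{eq:LQ}.

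For $0\le t\le T$, let $\mathsf P_t$ be the process that, in every generated episode, uses \Mix\ at times $s<t$ and answers $\Theta_s\tilde h_s$ plus a new independent $\Nor(0,\Sigma_s)$ noise at times $s\ge t$. Then $\mathsf P_T$ is Algorithm 2. By \eqref{eq:reg}, $\mathsf P_0$ has the law of real interaction.

In $\mathsf P_{t+1}$, let $\mathcal G$ be generated by the learner's seed, the histories $h_t$ of all historical episodes, and all the new noises used at times after $t$. The historical noises $\varepsilon(t)$ are independent of $\mathcal G$. The supplies of the copies $s<t$ are $\mathcal G$-measurable, and the copies $s>t$ are not used. So each query to copy $t$ is determined by $\mathcal G$ and the earlier answers of copy $t$. By Lemma~\ref{lem:mix}, the noises in these answers are i.i.d.\ $\Nor(0,\Sigma_t)$ and independent of $\mathcal G$, as they are in $\mathsf P_t$. In both processes, the seed and generated episodes are the same function of these noises and of the variables generating $\mathcal G$. Their joint law is therefore the same in $\mathsf P_{t+1}$ and $\mathsf P_t$, and hence in $\mathsf P_T$ and $\mathsf P_0$.

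\emph{(b)} By the strong law, for each $\epsilon>0$ and all large $L$ we have $(1-\epsilon)L\Gamma\preceq H_L\preceq(1+\epsilon)L\Gamma$. Since $L_Q,\Lambda_Q\ge Q$, the claim follows from \eqref{eq:LQ}.

\emph{(c)} Since $\Sigma_v\succ0$, the matrix $R$ in \eqref{eq:toep} is positive definite. Take any $R'\succ0$ and any $M_1,\dots,M_{T-1}\in\R^{q\times m}$. Let $\mathcal T'$ have $(t,s)$ block $M_{t-s}$ for $s<t$ and zero otherwise. The pair $(\mathcal T',R')$ is realized by a system of order $qT$. Indeed, let $A'$ shift the $T$ blocks of the state up by one and fill the last with zero, and take
\[
B'=(M_1;\dots;M_{T-1};0),\quad C'=[I\ 0\ \cdots\ 0],\quad\Sigma'=0,\quad\Sigma_v'=\epsilon I,\quad\Sigma_x'=R'-\epsilon I
\]
with $0<\epsilon<\lambda_{\min}(R')$. Under the same logging policy, the episode laws of this system and of the true one are equivalent. So it satisfies Assumption~\ref{as:out}, and Lemma~\ref{lem:lr} applies. For an episode $\tau=(\mathbf y;\mathbf u)$, the function $\ell$ is the logarithm of the $\Nor(0,R)$ density at $\mathbf y-\mathcal T\mathbf u$ divided by the $\Nor(0,R')$ density at $\mathbf y-\mathcal T'\mathbf u$.

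First take $(\mathcal T',R')=(\mathcal T,2R)$. Then $\ell$ is an integrable function of $\zeta$ with positive mean. The vectors $\zeta$ are i.i.d.\ along the record and, by exactness, along the generated episodes. The strong law gives
\begin{equation}\label{eq:QL}
\limsup_Q Q/L_Q\le1 .
\end{equation}

Next let $a=(b;a_u)$ be a vector of the same shape as $\tau$, with $b=(b_0;\dots;b_{T-1})$ and $b_{T-1}\ne0$. The coefficient of $u(s)$ in $b^\top\mathcal T'\mathbf u$ is $b_{T-1}^\top M_{T-1-s}$ plus terms involving $M_k$ with $k<T-1-s$. So we can choose $M_1,M_2,\dots$ in turn to get $b^\top\mathcal T'=-a_u^\top$, that is, $b^\top(\mathbf y-\mathcal T'\mathbf u)=a^\top\tau$. For a positive integer $\lambda$ let $R'=(R^{-1}+\lambda bb^\top)^{-1}$. Then
\[
2\ell(\tau)=\lambda(a^\top\tau)^2+|\mathbf y-\mathcal T'\mathbf u|^2_{R^{-1}}-|\zeta|^2_{R^{-1}}-\log(1+\lambda b^\top Rb).
\]
Consequently, with a constant $c_a$ that does not depend on $\lambda$,
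\[
\lambda(a^\top\tau)^2-|\zeta|^2_{R^{-1}}-\log(1+\lambda b^\top Rb)\le2\ell(\tau)\le\lambda(a^\top\tau)^2+c_a|\tau|^2 .
\]
Let $\bar G_Q$ be the Gram matrix of the generated episodes, and let $\bar\Gamma=\E\tau_d\tau_d^\top$, which is finite by \eqref{eq:reg}. In Lemma~\ref{lem:lr}, use the lower bound for the generated episodes and the upper bound for the historical ones. The strong law, \eqref{eq:QL} and $\E|\zeta|^2_{R^{-1}}=qT$ give
\[
\limsup_Q\frac{a^\top\bar G_Qa}{L_Q}\le a^\top\bar\Gamma a+\frac{c_a\tr\bar\Gamma+qT+\log(1+\lambda b^\top Rb)}{\lambda}.
\]
Letting $\lambda\to\infty$ removes the last term. Almost surely, the resulting bound holds for all $a$ in a countable dense set. Hence $\bar G_Q/L_Q$ is bounded and its limit points are $\preceq\bar\Gamma$. Since $h$ is a subvector of $\tau$ up to ordering, the limit points of $G_Q/L_Q$ are $\preceq\Gamma$. With \eqref{eq:QL}, this gives $\limsup\Lambda_Q/L_Q\le1$.\qed

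\end{document}
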